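# Sliced-Wasserstein between Distributions of Covariance Matrices from Short Gaussian Time-Frames

Claude

*Autonomous unpublished manuscript*

## Abstract

M/EEG recordings can be compared through a Sliced-Wasserstein distance between their distributions of covariance matrices. These matrices must be estimated from time-frames, and longer frames give better estimates but fewer of them. We characterize this trade-off for independent Gaussian frames whose covariances have their spectra in a fixed compact interval of $(0,\infty)$. For every number $n\ge3$ of frames, length $t$ and dimension $d$, we determine the minimax risk of estimating the normalized distance up to a constant power, with constants independent of $n,t,d$. Frames with $t<d$ do not identify the distribution. We prove that they nevertheless determine it within $e^{-\Theta(t)}$ in the sliced distance, whatever the dimension. In the Wasserstein distance, the ambiguity decays at most polynomially. Given enough frames, $O(\log(1/\varepsilon))$ time points per frame therefore suffice for accuracy $\varepsilon$. For recordings of length polynomial in $d\to\infty$, consistent estimation is possible exactly when $n\to\infty$ and $t\ge d^{1-o(1)}$.

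## 1. Introduction

The spatial covariance of a magneto- or electroencephalography (M/EEG) signal changes during a recording. To exploit these changes, Bonet et al. (2023) cut the signal into time-frames and represent a subject by the resulting distribution of symmetric positive definite (SPD) matrices. They compare subjects with a Log-Euclidean Sliced-Wasserstein distance, SPDSW, and improve on methods that use a single covariance matrix for brain-age prediction.

Their statistical guarantees assume that the matrices are observed exactly. In practice, each $d\times d$ matrix is seen only through $t$ time points. Their experiments show that the choice of $t$ matters, because it trades the number of matrices against their noise. Moreover, the covariance may change before $d$ time points have been collected, in which case every sample covariance is singular. This raises two questions. What do short frames reveal about the distribution of covariances? And how should a recording be divided into frames?

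Earlier answers concern either fixed dimension or fixed covariance matrices. Haff et al. (2011) obtain logarithmic minimax rates for smooth mixtures of nonsingular Wishart laws, with $t$ and $d$ fixed. Tian et al. (2017) and Vinayak et al. (2019) study populations of coins, where $t$ tosses per coin leave a Wasserstein error of order $1/t$. Vandermeulen & Scott (2019) find the group size that identifies a finite mixture. In high dimension, Kong & Valiant (2017) estimate the spectrum of one covariance matrix from $d^{1-o(1)}$ samples, and Couillet et al. (2019) estimate distances between two such matrices. Statistical results for sliced distances, such as those of Nadjahi et al. (2020) and Tran (2026), assume direct observations. We know of no earlier characterization for general distributions of covariances when $n$, $t$ and $d$ vary together.

**Contributions.** For independent Gaussian frames with uniformly well-conditioned covariances, we prove the following.

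- We establish a low-rank Cramér–Wold theorem. For $t<d$, frames of length $t$, or equivalently all banks of $t$ spatial filters, determine a distribution within $e^{-\Theta(t)}$ in normalized SPDSW. The constants do not depend on $d$. No such bound holds for the Wasserstein distance.
- We determine the minimax risk for normalized SPDSW up to a constant power, in all regimes of $(n,t,d)$. It is governed by four explicit obstructions.
- We deduce necessary and sufficient conditions on the frame length, which match up to constants in the exponents.

## 2. Sliced-Wasserstein from time-frames

This section defines the estimation problem and states the results. All proofs are in Appendix A.

### 2.1. Background on SPDSW

Let $S_d$ be the space of real symmetric $d\times d$ matrices, with $\langle A,S\rangle=\mathrm{Tr}(AS)$. We write $\|S\|$ for the operator norm, $\|S\|_*$ for the nuclear norm, and $|S|=\|S\|_F/\sqrt d$. For $p\ge1$, Bonet et al. (2023) define

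$$\mathrm{SPDSW}_p^p(\mu,\nu)=\int W_p^p(\pi^A_\#\mu,\pi^A_\#\nu)\,\mathrm d\lambda_S(A),\qquad \pi^A(\Sigma)=\langle A,\log\Sigma\rangle,$$

where $\lambda_S$ is uniform on the Frobenius unit sphere of $S_d$. We follow this definition. Their sampler based on eigenvalues and eigenvectors produces a different law, for which $\mathbb E(\mathrm{Tr}A)^2$ is $1$ instead of $2/(d+1)$. We do not analyze that law.

Fix $r\in(0,1)$ and let

$$\mathcal K=\{\Sigma\in S_d:\ \|\Sigma-I\|\le r\}.$$

Any compact spectral range in $(0,\infty)$ reduces to this one by a common rescaling, which leaves SPDSW unchanged. Throughout, $c,C>0$ depend only on $r$ and $p$ and may change from line to line.

On $\mathcal P(\mathcal K)$, SPDSW has diameter of order $d^{-1/2}$, so it must be rescaled for the problem to be nontrivial. Let $\sqrt d\,A$ be a standard Gaussian element of $S_d$, so that $\langle A,S\rangle\sim\mathcal N(0,|S|^2)$. The normalized distance is

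$$D_p(\mu,\nu)=\big(\mathbb E\,W_p^p(\pi^A_\#\mu,\pi^A_\#\nu)\big)^{1/p}=\big(\mathbb E\|A\|_F^p\big)^{1/p}\,\mathrm{SPDSW}_p(\mu,\nu).$$

Its diameter on $\mathcal P(\mathcal K)$ lies between $c$ and $C$.

### 2.2. Observation model

**Definition 2.1.** A *frame of length $t$* from $\mu\in\mathcal P(\mathcal K)$ is obtained by drawing $\Sigma\sim\mu$ and then $x_1,\dots,x_t$ independently from $\mathcal N(0,\Sigma)$. Only $(x_1,\dots,x_t)$ is observed, and its law is denoted by $Q_\mu$. Given $n$ frames from $\mu$ and $n$ from $\nu$, all independent, the minimax risk is

$$R(n,t,d)=\inf_{\widehat D}\ \sup_{\mu,\nu\in\mathcal P(\mathcal K)}\mathbb E\,\big|\widehat D-D_p(\mu,\nu)\big|.$$

We assume no smoothness, finite support or common eigenbasis for $\mu$ and $\nu$.

### 2.3. Properties of the estimation problem

**Identifiability.** The first theorem describes what infinitely many frames reveal.

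**Theorem 2.2.** *For $\mu,\nu\in\mathcal P(\mathcal K)$, the following are equivalent:*

1. $Q_\mu=Q_\nu$*;*
2. $W^T\Sigma W$ *has the same law under $\mu$ and $\nu$ for every $W\in\mathbb R^{d\times t}$;*
3. $\langle M,\Sigma\rangle$ *has the same law under $\mu$ and $\nu$ for every $M\in S_d$ of rank at most $t$.*

*If $t\ge d$, they imply $\mu=\nu$. If $1\le t<d$, then*

$$c\,e^{-Ct}\le\sup_{Q_\mu=Q_\nu}D_p(\mu,\nu)\le C\,e^{-ct},\qquad \sup_{Q_\mu=Q_\nu}\frac{W_p(\mu,\nu)}{\sqrt d}\ge c\,t^{-6},$$

*where $W_p$ has the Log-Euclidean ground cost $\|\log\Sigma-\log\Sigma'\|_F$.*

Slicing thus reduces the ambiguity left by short frames from polynomial to exponential. This benefit is distinct from its usual advantage in sample complexity, since it persists with infinitely many frames.

**Statistical properties.** Let $\tau=t$ if $t<d$, and $\tau=\infty$ otherwise. Define

$$\Lambda(n,t,d)=\min\Big\{\log n,\quad \tau,\quad \log(t\log n),\quad \frac{\log(nt)}{\log(e+d/t)}\Big\}.$$

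**Theorem 2.3.** *Fix $r\in(0,1)$ and $p\in[1,\infty)$. For all $n\ge3$, $t\ge1$ and $d\ge1$,*

$$c\,e^{-C\Lambda(n,t,d)}\ \le\ R(n,t,d)\ \le\ C\,e^{-c\Lambda(n,t,d)}.$$

*In particular, along any sequence of triples, $R\to0$ if and only if $\Lambda\to\infty$.*

The four terms measure, in order, the sampling of the latent matrices, the lack of identifiability, the cost of deconvolving the noise within frames, and the cost of estimating high-degree spectral information when $t\ll d$. The upper bound shows that no other obstruction exists at this level of precision.

**Construction of the estimators and computational complexity.** The distance $D_p$ is controlled by the means of the kernels

$$k_u(\Sigma,\Sigma')=\exp\big(-u\,|\log\Sigma-\log\Sigma'|^2\big).$$

The main step approximates $k_u$ within $e^{-\ell}$ by a product of two factors. One is a polynomial of degree $O(\ell)$. The other is a Fourier integral over matrices of rank $O(\ell)$. Both orders are independent of $d$.

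Long frames are processed one at a time to estimate the Gram matrix of the latent logarithms. Shorter frames are pooled to estimate kernel means, to which a distribution is then fitted. We do not claim that these procedures run in polynomial time.

Several ingredients are classical. The low-rank factor is a matrix analogue of the approximation of $e^{-x}$ by rational functions with one real pole (Saff et al., 1976). Unbiased estimators of traces of powers appear in Li et al. (2014) and Kong & Valiant (2017). Two of our lower bounds use moment matching, as in Lepski et al. (1999) and Cai & Low (2011). Related rotation-invariant constructions appear in quantum spectrum estimation (Fanizza et al., 2026).

## 3. From Minimax Rates to the Choice of a Time-Frame

Let $T=nt$ be the length of a recording in the model of Definition 2.1.

**Corollary 3.1.** *There are $c,C,\varepsilon_0>0$, depending only on $r$ and $p$, such that the following holds for $n\ge3$, $0<\varepsilon\le\varepsilon_0$ and $L=\log(1/\varepsilon)$.*

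1. *If $\max\{\varepsilon^{-C},\,dT^{-c/L}\}\le t\le\varepsilon^CT$, then $R\le\varepsilon$.*
2. *If $R\le\varepsilon$, then $\max\{\varepsilon^{-c}/\log T,\,dT^{-C/L}\}\le t\le\varepsilon^cT$ and $t\ge\min\{d,cL\}$.*
3. *If $t\ge CL$ and $n\ge\exp(\varepsilon^{-C})\,d^{CL}$, then $R\le\varepsilon$.*

Parts 1 and 2 locate the useful frame lengths. They also show that working with frames a large factor $d/t$ shorter than the number of channels requires a recording of length $(d/t)^{\Omega(L)}$. By part 3, at fixed accuracy, the frame length need not grow with $d$ at all, and polynomially many frames suffice. Vanishing error is more demanding.

**Corollary 3.2.** *Let $d\to\infty$ with $T\le d^b$ for a fixed $b$. Then $R\to0$ if and only if $n\to\infty$ and $t\ge d^{1-o(1)}$.*

For example, $t=\lfloor d/\log d\rfloor$ permits consistent estimation, although no sample covariance has a logarithm. With $t=\lfloor d^{0.99}\rfloor$, no estimator is consistent from recordings of polynomial length.

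## 4. Conclusion

For independent Gaussian frames with well-conditioned covariances, we determined the minimax risk for normalized SPDSW up to a constant power, uniformly in $n$, $t$ and $d$. The constants in the exponents are not matched, so the results do not predict a numerical frame length for a given data-set. Real band-passed signals are also correlated in time, which our model does not cover. Sharp exponents, dependent observations and efficient algorithms remain open.

## A. Proofs

### A.1. Preliminaries

Throughout, $K=e+d/t$, and $\ell$ is an integer larger than a constant depending on $r,p$. Write $e_J(x)=\sum_{j\le J}x^j/j!$. For $x\ge0$ and $M\ge1$,

$$e_J(Mx)\le M^Je^x,\qquad e_J(x)\le(e+ex/J)^J.\tag{1}$$

We use the following standard facts, in which $q\ge2$ and $Z,g,h$ are independent standard Gaussian vectors.

- **(G1)** For a polynomial $f$, $\|f(Z)-\mathbb Ef(Z)\|_{L^q}\le C\sqrt q\,\big\|\|\nabla f(Z)\|_2\big\|_{L^q}$ (Pisier, 1986).
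- **(G2)** If $f$ has degree $k$, then $\|f(Z)\|_{L^q}\le q^{k/2}\|f(Z)\|_{L^2}$ (Janson, 1997).
- **(G3)** The operator norm of a standard Gaussian element of $S_d$ has $L^q$ norm at most $C\sqrt{d+q}$.
- **(G4)** For $S\in S_d$, $\mathbb E\,e^{ig^TSh}=\det(I+S^2)^{-1/2}$.

Let $F^A_\mu$ be the distribution function of $\pi^A_\#\mu$, and set $\mathcal C(\mu,\nu)=\mathbb E\int_{\mathbb R}(F_\mu^A-F_\nu^A)^2$.

**Lemma A.1.** *On $\mathcal P(\mathcal K)$, we have $D_p\le C\,\mathcal C^{1/(6p)}$. If $|\int k_u(\cdot,\Sigma')\,\mathrm d(\mu-\nu)|\le\Delta$ for all $u\in[0,e^\ell]$ and $\Sigma'\in\mathcal K$, then*

$$\mathcal C(\mu,\nu)\le C\big(\sqrt\Delta+e^{-\ell/2}\big).$$

*Proof.* Every moment of $\pi^A(\Sigma)\sim\mathcal N(0,|\log\Sigma|^2)$ is bounded on $\mathcal K$. Cauchy–Schwarz, applied to the difference of quantile functions, gives

$$D_p^p\le D_1^{1/2}D_{2p-1}^{(2p-1)/2}\le CD_1^{1/2}.$$

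Also $D_1=\mathbb E\int|F_\mu^A-F_\nu^A|$. Cauchy–Schwarz on $[-M,M]$ and Chebyshev's inequality outside this interval give $D_1\le\sqrt{2M\mathcal C}+C/M$. Optimizing over $M$ proves the first claim.

Let $\chi(\xi)=\int e^{i\xi\pi^A}\mathrm d(\mu-\nu)$. We have $\mathbb E|\chi(\xi)|^2\le\min\{4,C\xi^2\}$. For $\xi^2\le2e^\ell$, we also have

$$\mathbb E|\chi(\xi)|^2=\iint k_{\xi^2/2}\,\mathrm d(\mu-\nu)^{\otimes2}\le2\Delta.$$

Plancherel's identity now gives

$$2\pi\,\mathcal C=\int\frac{\mathbb E|\chi(\xi)|^2}{\xi^2}\mathrm d\xi\le\int\min\Big\{C,\frac{2\Delta}{\xi^2}\Big\}\mathrm d\xi+\int_{\xi^2>2e^\ell}\frac{4\,\mathrm d\xi}{\xi^2},$$

which proves the second claim. ∎

### A.2. Low-rank approximation of the kernels

Fix $u\in[0,e^\ell]$ and $\Sigma'\in\mathcal K$. All quantities below are functions of $\Sigma$, and all bounds are uniform on $\mathcal K$. Put

$$v=\frac u{(1-r)^2},\qquad y=v\,|\Sigma-\Sigma'|^2\le Ce^\ell.$$

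**Lemma A.2.** *There are integers $\ell\le J\le N\le C\ell$ and a polynomial $P$ of degree at most $N$ such that $|k_u-e^{-y}P|\le e^{-\ell}$ and $|P|\le e_J(Cy)$.*

*Proof.* Write $X=\Sigma-I$ and $X'=\Sigma'-I$. Expanding the logarithms gives $B:=u|\log\Sigma-\log\Sigma'|^2=\sum_{k\ge2}B_k$, where

$$B_k=\frac ud\sum_{a+b=k,\ a,b\ge1}\frac{(-1)^k}{ab}\,\mathrm{Tr}\big[(X^a-X'^a)(X^b-X'^b)\big].$$

Since $|X^a-X'^a|\le ar^{a-1}|X-X'|$, we have $|B_k|\le u(k-1)r^{k-2}|X-X'|^2$. Summing gives $B\le y$.

A scalar Lipschitz function acts on symmetric matrices with the same Lipschitz constant for the Frobenius norm. Hence

$$|\Sigma-\Sigma'|\le(1+r)\,|\log\Sigma-\log\Sigma'|,\tag{2}$$

so $B\ge\beta y$ with $\beta=(1-r)^2/(1+r)^2$.

Let $H=y-B\in[0,(1-\beta)y]$. Then $H=\sum_{k\ge2}H_k$, with $H_2=y-B_2$ and $H_k=-B_k$ for $k>2$. For $\rho=r^{-1/2}>1$, we have $\sum_k\rho^k|H_k|\le Cy$. Define

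$$P=\sum_{j=0}^J\frac1{j!}\sum_{k_1+\dots+k_j\le N}H_{k_1}\cdots H_{k_j}.\tag{3}$$

Then $|P|\le e_J(Cy)$. Since $k_u=e^{-y}e^H$, (1) gives

$$|k_u-e^{-y}P|\le e^{-y}\sum_{j>J}\frac{H^j}{j!}+\rho^{-N}e^{-y}e_J(Cy)\le(1-\beta)^J+\rho^{-N}C^J.$$

Take $J$ to be a large multiple of $\ell$, and then $N$ a large multiple of $J$. ∎

**Lemma A.3.** *There are an integer $m\le C\ell$ and a polynomial $\tilde P$ of degree $\tilde N\le C\ell$, with $|\tilde P|\le e^{C\ell^2}$, such that*

$$\Big|k_u-\tilde P\;\mathbb E\,e^{i\langle\Theta,\Sigma-\Sigma'\rangle}\Big|\le2e^{-\ell},\qquad\Theta=\sqrt{\frac v{dm}}\sum_{a=1}^{2m}\frac{g_ah_a^T+h_ag_a^T}2,$$

*where the $g_a,h_a$ are independent standard Gaussian vectors. In particular, $\Theta$ has rank at most $4m$.*

*Proof.* Let $Y=v(\Sigma-\Sigma')^2/d$. Its eigenvalues $y_i$ are nonnegative and sum to $y$. By (G4),

$$\phi:=\mathbb E\,e^{i\langle\Theta,\Sigma-\Sigma'\rangle}=\det(I+Y/m)^{-m}.$$

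Set $g(z)=e^{-zy}\det(I+zY/m)^m$, so that $e^{-y}=\phi\,g(1)$. For $J'\ge J$, let $P'$ be the sum of the Taylor coefficients of $g$ at $0$ of orders $0,\dots,J'$. It is a polynomial of degree at most $2J'$ in $\Sigma$. The coefficients of $g$ are dominated in modulus by those of $e^{2zy}$, so $|P'|\le e_{J'}(2y)$.

We take $\tilde P=PP'$. It suffices to choose $J',m\le C\ell$ such that

$$|e^{-y}-\phi P'|\;e_J(Cy)\le e^{-\ell}.\tag{4}$$

Suppose first that $y\le m/16$. For $|z|\le2$,

$$|\log g(z)|\le m\sum_i|zy_i/m|^2\le4y^2/m\le y/4.$$

Thus $\phi\le e^{-3y/4}$, and Cauchy's estimates give $|g(1)-P'|\le2^{-J'}e^{y/4}$. By (1), the left side of (4) is at most $2^{-J'}(2C)^J$. This is small enough when $J'$ is a large multiple of $J$.

Now fix $J'$, put $m=MJ'$ with an integer $M\ge4$, and suppose that $y>m/16$. Both $\phi$ and $e^{-y}$ are at most $(1+y/m)^{-m}$. By (1), the left side of (4) is at most

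$$2(1+y/m)^{-m}\big(eCM(1+y/m)\big)^{2J'}\le2\Big[(eCM)^2(17/16)^{-M/2}\Big]^{J'}.$$

A large constant $M$ gives (4). The bound on $\tilde P$ follows from (1) and $y\le Ce^\ell$. ∎

### A.3. Proof of Theorem 2.2

**Equivalences.** The characteristic function of $Q_\mu$ at $W\in\mathbb R^{d\times t}$ is

$$\int e^{-\langle WW^T,\Sigma\rangle/2}\,\mathrm d\mu(\Sigma).\tag{5}$$

Replacing $W$ by $WV$, with $V\in\mathbb R^{t\times t}$, gives the Laplace transform of $W^T\Sigma W$ on the positive semidefinite cone. Hence 1 implies 2. Every symmetric matrix of rank at most $t$ equals $WDW^T$ for some $W$ and a diagonal $D$, so 2 implies 3. Finally, 3 implies 1 by (5). When $t\ge d$, statement 3 gives $\mu=\nu$ by the Cramér–Wold theorem.

**Upper bound.** Each entry of $\Sigma$ equals $\langle E,\Sigma\rangle$ for a symmetric $E$ of rank at most $2$ and nuclear norm $1$. Let $E_1,\dots,E_j$ be such matrices, with $j\le\tilde N$. If $4m+2\tilde N\le t$, statement 3 gives

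$$\int e^{i\langle\Theta+z_1E_1+\dots+z_jE_j,\Sigma\rangle}\,\mathrm d(\mu-\nu)=0\qquad\text{for all }z\in\mathbb R^j.$$

Differentiating at $z=0$ and summing over the monomials of $\tilde P$ shows that $\int\tilde P\,e^{i\langle\Theta,\Sigma\rangle}\mathrm d(\mu-\nu)=0$. By Lemma A.3, Lemma A.1 applies with $\Delta=4e^{-\ell}$. We may take $\ell=\lfloor ct\rfloor$, which gives $D_p\le Ce^{-ct}$. Bounded values of $t$ are covered by $D_p\le C$.

**Indistinguishable distributions.** Let $q=t+1\le d$. On $S_q$, write $\partial_{ij}=\frac12(1+\delta_{ij})\,\partial/\partial Y_{ij}$. We use the symmetric Cayley identity (Caracciolo et al., 2013, Theorem 2.2), rewritten with Jacobi's formula for complementary minors. For index sets of size $k$ and $Y\succ0$, it states that

$$\det(\partial_{\mathcal I\mathcal J})(\det Y)^s=s\big(s+\tfrac12\big)\cdots\big(s+\tfrac{k-1}2\big)(\det Y)^s\det\big((Y^{-1})_{\mathcal J\mathcal I}\big).\tag{6}$$

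Let $f$ be the probability density proportional to $(\det Y\det(I-Y))^{q+1}$ on $0\prec Y\prec I$. Its extension by zero is of class $C^q$. Put $\Sigma=(1-r)I+2rY$ and consider the complex measures

$$\sigma_\xi=\det(\partial)\big(e^{i\xi\mathrm{Tr}Y}f\big)\,\mathrm dY,\qquad\xi\ge0.$$

We have $\det(\partial)e^{\langle M,Y\rangle}=\det(M)e^{\langle M,Y\rangle}$, and $WW^T$ is singular for $W\in\mathbb R^{q\times t}$. Integration by parts shows that the real and imaginary parts of $\sigma_\xi$ annihilate the integrand in (5), including the constant obtained for $W=0$. If one of these signed measures is nonzero, its normalized positive and negative parts $\mu_0,\nu_0$ therefore have the same frame law.

To pass to dimension $d$, take $b=\lfloor d/q\rfloor$ independent diagonal blocks with law $\mu_0$, respectively $\nu_0$, and complete with the identity. The resulting laws satisfy $Q_\mu=Q_\nu$.

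We next bound total variation norms. Let $|\mathcal I|=k$. By the Leibniz rule and (6), $\det(\partial_{\mathcal I\mathcal I})f/f$ is a sum of at most $4^k$ terms. Each is a coefficient of modulus at most $(2q)^k$ times minors of $Y^{-1}$ and $(I-Y)^{-1}$ whose orders sum to $k$. Both matrices dominate $I$. With $\omega=\|Y^{-1}\|+\|(I-Y)^{-1}\|$, this gives

$$|\det(\partial_{\mathcal I\mathcal I})f|\le(8q)^kf\,\min\Big\{\frac1{\det Y\det(I-Y)},\ \omega^k\Big\}.\tag{7}$$

The density $f$ is the matrix Beta density with both parameters equal to $a=3(q+1)/2$. The multivariate Beta integral (Muirhead, 1982) gives

$$\mathbb E_f\frac1{\det Y\det(I-Y)}=\prod_{i=0}^{q-1}\frac{(2a-1-i/2)(2a-2-i/2)}{(a-1-i/2)^2}\le9^q.$$

Hence $\sigma_0$ has total variation norm at most $(Cq)^q$.

**Lower bound for $D_p$.** Differentiating (6) at $s=0$ gives

$$\det(\partial)\log\det\Sigma=\frac{2r^q(q-1)!}{\det\Sigma}\ge(cq)^q.$$

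After integration by parts and normalization, the pair built from $\sigma_0$ satisfies $|\int\log\det\Sigma\,\mathrm d(\mu_0-\nu_0)|\ge c^q$. Comparing the means of the projections, and using $|S|\ge|\mathrm{Tr}S|/d$, gives for any two laws

$$D_p(\mu,\nu)\ge D_1(\mu,\nu)\ge\sqrt{\frac2\pi}\,\frac1d\,\Big|\int\log\det\Sigma\;\mathrm d(\mu-\nu)\Big|.\tag{8}$$

For the block construction, $b/d\ge1/(2q)$, so $D_p\ge ce^{-Ct}$.

**Lower bound for $W_p$.** Under $f$, the matrix $Y^{-1}$ has the eigenvalues of $I+V_1^{-1}V_2$, where $V_1,V_2$ are independent standard Wishart matrices with $3(q+1)$ degrees of freedom. Each diagonal entry of $V_1^{-1}$ has the law of $1/\chi^2_{2q+4}$, whose $q$-th moment is at most $1$ (Muirhead, 1982). Also $\|\mathrm{Tr}V_2\|_{L^q}\le Cq^2$. Since $\|Y^{-1}\|\le1+\mathrm{Tr}V_1^{-1}\,\mathrm{Tr}V_2$, and $I-Y$ has the law of $Y$, we get $\|\omega\|_{L^q}\le Cq^3$.

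Expand $\det(\partial+i\xi I)$ in principal minors. There are at most $q^k$ of order $k$. By (7), the total variation norm of $\sigma_\xi$ is at most

$$\xi^q\sum_{k=0}^q(Cq^5/\xi)^k\le2\xi^q\qquad\text{for }\xi=2Cq^5.$$

On the other hand, $\int e^{-i\xi\mathrm{Tr}Y}\mathrm d\sigma_\xi=(i\xi)^q$. Thus, for either the real or the imaginary part of $\sigma_\xi$, and for $\psi=\cos(\xi\mathrm{Tr}Y)$ or $\sin(\xi\mathrm{Tr}Y)$, we have $|\int\psi\,\mathrm d(\mu_0-\nu_0)|\ge1/4$.

By (2), the average of $\psi$ over the $b$ blocks is $C\xi q$-Lipschitz for the metric $|\log\Sigma-\log\Sigma'|$. Hence $W_p(\mu,\nu)/\sqrt d\ge cq^{-6}$. ∎

### A.4. Unbiased estimation of polynomials

**Lemma A.4.** *Let $F$ be a real polynomial on $S_d$ of degree at most $s/2$, and let $x_1,\dots,x_s$ be independent $\mathcal N(0,\Sigma)$ vectors, with $\Sigma\in\mathcal K$. There is an unbiased estimator $\widehat F$ of $F(\Sigma)$, linear in $F$, such that*

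$$\mathrm{Var}\,\widehat F\le\mathbb E|F(\Sigma+G)-F(\Sigma)|^2,\qquad\mathbb E\widehat F^2\le\mathbb E|F(\Sigma+G)|^2.$$

*Here $G=\sqrt{8/s}\,(G_1+iG_2)$, with $G_1,G_2$ independent standard Gaussian elements of $S_d$. Moreover, if $F(\Sigma)=\mathrm{Tr}[(\Sigma-I)^aM]/d$ with $a\ge1$ and $|M|\le1$, then for $q\ge2$,*

$$\|F(\Sigma+G)-F(\Sigma)\|_{L^q}\le C^a\sqrt{\frac q{sd}}\Big(1+\frac{d+qa}s\Big)^{(a-1)/2}.\tag{9}$$

*Proof.* Write each homogeneous part of $F$ as a symmetric multilinear form. Evaluate it at matrices $x_ax_a^T$ with distinct indices, and average over the indices. The sum of these averages is $\widehat F$.

Put $Z_a=x_ax_a^T-\Sigma$, and let $\Phi_j$ be the $j$-th derivative of $F$ at $\Sigma$ divided by $j!$. Expanding gives the orthogonal decomposition

$$\widehat F=\sum_j\binom sj^{-1}\sum_{a_1<\dots<a_j}\Phi_j(Z_{a_1},\dots,Z_{a_j}).$$

Since $\mathbb E\langle M,Z_a\rangle^2=2\mathrm{Tr}(M\Sigma M\Sigma)\le8\|M\|_F^2$, independence gives $\mathbb E\,\Phi_j(Z_1,\dots,Z_j)^2\le8^j\|\Phi_j\|_{\mathrm{HS}}^2$. Therefore

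$$\mathrm{Var}\,\widehat F\le\sum_{j\ge1}(16/s)^j\,j!\,\|\Phi_j\|_{\mathrm{HS}}^2=\mathbb E|F(\Sigma+G)-F(\Sigma)|^2,$$

by orthogonality of monomials in complex Gaussian variables. The same orthogonality gives $\mathbb EF(\Sigma+G)=F(\Sigma)$, and hence the second-moment bound.

For the particular $F$ in (9), the gradient with respect to $(G_1,G_2)$ has norm at most $Ca(1+\|G\|)^{a-1}/\sqrt{sd}$. Apply (G1) to the real and imaginary parts, and then (G3). ∎

### A.5. Proof of the upper bound in Theorem 2.3

We choose a large constant $\gamma$ and then a much larger constant $\Gamma$. Set $\ell=\lfloor\Lambda/\Gamma\rfloor$. If $\ell$ is below a fixed constant, the estimator $0$ suffices. Otherwise,

$$n\ge e^{\Gamma\ell},\qquad t\ge\min\{d,\Gamma\ell\},\qquad t\log n\ge e^{\Gamma\ell},\qquad nt\ge K^{\Gamma\ell}.\tag{10}$$

We construct an estimator with risk at most $Ce^{-c\ell}$.

**Long frames: $t\ge K^{\gamma\ell}$.** Keep $n_0=\lceil e^\ell\rceil$ frames from each sample. Denote their latent matrices by $\Sigma_1,\dots,\Sigma_{2n_0}$ and the two empirical laws by $\bar\mu,\bar\nu$. We have

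$$\mathbb E\,\mathcal C(\bar\mu,\mu)=n_0^{-1}\,\mathbb E\int F^A_\mu(1-F_\mu^A)\le C/n_0,$$

and likewise for $\nu$. By Lemma A.1 and Jensen's inequality, it suffices to estimate $D_p(\bar\mu,\bar\nu)$.

This distance depends only on the Gram matrix $\Xi_{ij}=\langle\log\Sigma_i,\log\Sigma_j\rangle/d$. Indeed, it equals $\Psi(\Xi)$, the $L^p$ norm of the $W_p$ distance between the empirical laws of the two halves of a $\mathcal N(0,\Xi)$ vector. Coupling Gaussian vectors through matrix square roots gives, for positive semidefinite $\Xi'$,

$$|\Psi(\Xi)-\Psi(\Xi')|\le C\|\Xi^{1/2}-\Xi'^{1/2}\|\le C\|\Xi-\Xi'\|^{1/2}.\tag{11}$$

The last step is the Hölder inequality for the matrix square root (Bhatia, 1997).

Truncate the series of $\log\Sigma$ at degree $C\ell$ to obtain $\mathcal L(\Sigma)$ with $\|\mathcal L(\Sigma)-\log\Sigma\|\le e^{-4\ell}$. Condition on the latent matrices. Applying Lemma A.4 entrywise to two halves of frame $i$ gives independent unbiased estimators $\widehat L_i,\widehat L_i'$ of $\mathcal L(\Sigma_i)$. By (9), for large $\gamma$,

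$$\mathrm{Var}\langle\widehat L_i,M\rangle\le\delta\|M\|_F^2,\qquad\delta=K^{C\ell}/t\le e^{-8\ell},$$

and the same holds for $\widehat L_i'$. Hence $\langle\widehat L_i,\widehat L'_j\rangle/d$ estimates $\Xi_{ij}$ with bias at most $Ce^{-4\ell}$ and variance at most $C\delta/d+\delta^2$.

Let $\widehat\Xi$ be the Frobenius projection of this matrix of estimates onto the positive semidefinite cone. Then $\mathbb E\|\widehat\Xi-\Xi\|_F\le Ce^{-3\ell}$. By (11), $\Psi(\widehat\Xi)$ has the required risk.

**Short frames: $t<K^{\gamma\ell}$.** Here (10) gives

$$n\ge K^{(\Gamma-\gamma)\ell},\qquad d\le Kt\le K^{2\gamma\ell}.\tag{12}$$

*Claim.* For every $u\in[0,e^\ell]$ and $\Sigma'\in\mathcal K$, there is a statistic $\widehat k$ of one frame such that, for all $\Sigma\in\mathcal K$,

$$|\mathbb E_\Sigma\widehat k-k_u(\Sigma,\Sigma')|\le Ce^{-\ell},\qquad\mathbb E_\Sigma\widehat k^2\le\sqrt n.\tag{13}$$

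We first finish the proof assuming the claim. Take an $e^{-2\ell}$-net of $[0,e^\ell]\times\mathcal K$, using the operator norm on $\mathcal K$, with log-cardinality at most $Cd^2\ell$.

For $n\ge C\log(1/\eta)$ independent copies of a variable with variance at most $V$, the median-of-means estimator has error at most $C\sqrt{V\log(1/\eta)/n}$ with probability $1-\eta$ (Lugosi & Mendelson, 2019). By (12), (13) and a union bound, we can therefore estimate $\int k_u(\cdot,\Sigma')\mathrm d\mu$ within $Ce^{-\ell}$ at all points of the net, with probability at least $1-e^{-\ell}$.

Choose $\widehat\mu$ in a fixed countable dense subset of $\mathcal P(\mathcal K)$ so that its kernel means minimize the largest discrepancy from these estimates, up to $e^{-\ell}$. The kernel is $Ce^\ell$-Lipschitz in $(u,\Sigma')$. On the event above, Lemma A.1 thus applies to $(\widehat\mu,\mu)$ with $\Delta=Ce^{-\ell}$. Construct $\widehat\nu$ in the same way. Since $D_p\le C$, the estimator $D_p(\widehat\mu,\widehat\nu)$ has risk at most $Ce^{-c\ell}$.

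*Proof of the claim when $d\ge e^{\gamma\ell}$.* Apply Lemma A.4 to the polynomial $P$ in (3), using $s=\lfloor t/2\rfloor$ time points. This is allowed by (10). Each $H_k$ is a constant plus a combination of the functions in (9), with $a\le k$ and with coefficients of total modulus at most $Cuk$. For large $\gamma$, we have $2JN\le d$ and $u\sqrt{2J/d}\le1$. Consequently, for $k\le N$,

$$\|H_k(\Sigma+G)\|_{L^{2J}}\le(CK)^{k/2}(y+1).$$

For each $j$, the inner sum in (3) has at most $2^N$ terms. Hölder's inequality and $K\ge e$ give

$$\mathbb E_\Sigma\widehat P^2\le K^{C\ell}\,e_J(y+1)^2.\tag{14}$$

We set $\widehat k=\widehat\psi\,\widehat P$, where $\widehat\psi$ estimates $e^{-y}$ from the other half of the frame. The two factors are independent given $\Sigma$. We will use the bounds $e^{-y}|P|\le2$ and $|P|,\,e_J(y+1)\le e^{C\ell^2}$, which follow from Lemma A.2 and (1).

Suppose first that $t\ge e^{\gamma\ell}$. Let $\widehat y$ be the estimator of the quadratic polynomial $y$ from Lemma A.4. By (9), $\|\widehat y-y\|_{L^2}\le Ce^\ell/\sqrt t$. Since $\widehat y$ has degree four in Gaussian variables, (G2) with $q=e^\ell$ and Markov's inequality give, for large $\gamma$,

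$$\mathbb P_\Sigma\big(|\widehat y-y|>e^{-\ell}\big)\le\exp(-e^\ell).$$

Thus $\widehat\psi=\min\{1,e^{-\widehat y}\}$ satisfies

$$|\mathbb E_\Sigma\widehat\psi-e^{-y}|\le Ce^{-\ell}e^{-y}+\exp(-e^\ell),\qquad\mathbb E_\Sigma\widehat\psi^2\le Ce^{-2y}+\exp(-e^\ell).$$

The first inequality gives the bias bound in (13). The second, with (14) and (12), gives $\mathbb E_\Sigma\widehat k^2\le K^{C\ell}\le\sqrt n$.

Suppose instead that $t<e^{\gamma\ell}$. Use three time points to form

$$\widehat\psi=\cos\Big(\sqrt{2v/d}\;x_1^Tx_2\Big)\exp\Big(\frac{2v}d\,x_3^T\Sigma'x_3-v|\Sigma'|^2\Big).$$

Since $v/d$ is small, (G4) and the Gaussian integral give

$$\mathbb E_\Sigma\widehat\psi=\det\Big(I+\frac{2v}d\Sigma^2\Big)^{-1/2}\det\Big(I-\frac{4v}d\Sigma\Sigma'\Big)^{-1/2}e^{-v|\Sigma'|^2}=e^{-y+O(v^2/d)}.$$

This gives the bias bound, since $v^2/d\le e^{-\ell}$. Similarly, $\mathbb E_\Sigma\widehat\psi^2\le e^{Cv}$, so $\mathbb E_\Sigma\widehat k^2\le K^{C\ell}\exp(Ce^\ell)$. This is at most $\sqrt n$, by (12) and the bound $\log n\ge e^{(\Gamma-\gamma)\ell}$ from (10).

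*Proof of the claim when $d<e^{\gamma\ell}$.* If $t\ge d$, then $K\le e^2$ and $t<e^{2\gamma\ell}$. The last inequality also holds if $t<d$. Hence $\log n\ge e^{(\Gamma-2\gamma)\ell}$. It suffices to obtain a second moment at most $\exp(e^{C\ell})$, where $C$ may now depend on $\gamma$ but not on $\Gamma$.

We use Lemma A.3. By Chernoff's bound, the event

$$\Omega=\Big\{\sum_a\big(\|g_a\|_2^2+\|h_a\|_2^2\big)\le8md+4e^\ell\Big\}$$

has probability at least $1-\exp(-e^\ell)$. On $\Omega$, we have $\|\Theta\|_*\le M_0:=e^{C\ell}$ and $|\langle\Theta,\Sigma\rangle|\le2M_0$. Put $N_1=\lceil20M_0+e^\ell\rceil$. Taylor's formula and $|\tilde P|\le e^{C\ell^2}$ show that $k_u$ is within $Ce^{-\ell}$ of

$$F(\Sigma)=\tilde P(\Sigma)\;\mathbb E\Big[\mathbf 1_\Omega\,e^{-i\langle\Theta,\Sigma'\rangle}\sum_{k\le N_1}\frac{i^k\langle\Theta,\Sigma\rangle^k}{k!}\Big].$$

The set $\mathcal K$ contains the cube $\max_{ij}|\Sigma_{ij}-\delta_{ij}|\le r/d$. By Markov's polynomial inequality, each partial differentiation of $\tilde P$ multiplies the supremum on this cube by at most $\tilde N^2d/r$. There are at most $(d^2+1)^{\tilde N}$ monomials. Hence the moduli of the coefficients of $\tilde P$ in the entries of $\Sigma$ sum to at most $e^{C\ell^2}$.

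Apply the polarization identity

$$z_1\cdots z_h=\frac1{2^hh!}\sum_{\epsilon\in\{\pm1\}^h}\epsilon_1\cdots\epsilon_h\Big(\sum_l\epsilon_lz_l\Big)^h$$

to each product of $\langle\Theta,\Sigma\rangle^k$ with a monomial of $\tilde P$. This writes $F$ as a mixture, with total absolute weight at most $e^{C\ell^2}$, of powers $\langle M,\Sigma\rangle^h$ with $h,\|M\|_*\le e^{C\ell}$. Each $M$ is a multiple of $\Theta$ plus at most $\tilde N$ matrices of rank at most two. By (10),

$$\mathrm{rank}\,M\le\min\{d,4m+2\tilde N\}\le t.$$

Write $M=\sum_{a\le t}\lambda_aw_aw_a^T$, with unit vectors $w_a$ and $\sum_a|\lambda_a|=\|M\|_*$. Then

$$\sum_{h_1+\dots+h_t=h}\binom h{h_1,\dots,h_t}\prod_a\frac{\lambda_a^{h_a}(w_a^Tx_a)^{2h_a}}{(2h_a-1)!!}$$

is an unbiased estimator of $\langle M,\Sigma\rangle^h$. Its $L^2$ norm is at most $(4\|M\|_*)^h$, because $\|\Sigma\|\le2$ and $(4j-1)!!\le4^j((2j-1)!!)^2$. Mix these estimators with the weights above and take the real part. Minkowski's inequality bounds the second moment by $\exp(e^{C\ell})$. This proves the claim and the upper bound. ∎

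### A.6. Proof of the lower bound in Theorem 2.3

Comparing the pairs $(\mu,\mu)$ and $(\mu,\nu)$ gives the two-point bound

$$\mathrm{TV}(Q_\mu,Q_\nu)\le\frac1{2n}\quad\Longrightarrow\quad R\ge\frac14D_p(\mu,\nu).\tag{15}$$

Let $f_X$ be the likelihood ratio of $\mathcal N(0,I+X)^{\otimes t}$ with respect to $\mathcal N(0,I)^{\otimes t}$. For $\|X\|,\|X'\|<1$, a Gaussian integral under the latter law gives $\mathbb E[f_Xf_{X'}]=\det(I-XX')^{-t/2}$. By Cauchy–Schwarz, with $X=\Sigma-I$ and $X'=\Sigma'-I$,

$$4\,\mathrm{TV}(Q_\mu,Q_\nu)^2\le\iint\det(I-XX')^{-t/2}\,\mathrm d(\mu-\nu)^{\otimes2}.\tag{16}$$

We prove that $R\ge ce^{-C\lambda}$ for each of the four terms $\lambda$ in $\Lambda$.

**The term $\log n$.** Take $\mu=\delta_I$, and obtain $\nu$ by moving mass $1/(2n)$ to $(1+r)I$. Then (8) and (15) give $R\ge c/n$.

**The term $\tau$.** For $t<d$, Theorem 2.2 and (15) give $R\ge ce^{-Ct}$.

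**The term $\log(t\log n)$.** For $d\ge2$, let $h=\lfloor d/2\rfloor$ and let $O$ be Haar distributed on $O(h)$. Set

$$U=\begin{pmatrix}0&O\\O^T&0\end{pmatrix},$$

padded with a zero row and column if $d$ is odd. For an independent copy $U'$,

$$\mathbb E\det(I-wUU')^{-t/2}=\mathbb E\det(I-wO)^{-t}=:\sum_kb_kw^k.$$

By Molien's formula, $b_k$ is the dimension of the space of $O(h)$-invariant homogeneous polynomials of degree $k$ on $(\mathbb R^h)^t$. The invariants are generated by the pairwise inner products (Weyl, 1939), so $0\le b_k\le t^k$. For $d=1$, take $U=1$. The coefficients of $(1-w)^{-t/2}$ satisfy the same bound. In all cases, $|U|$ is deterministic and $|U|^2\ge2/3$.

Let $j=\lceil\log_2(2n)\rceil$ and $a_0=c_1/(jt)$, where $c_1\le\min\{r,1/2\}$ is a small constant. The best uniform approximation of $|a|$ on $[-1,1]$ by polynomials of degree $j$ has error at least $c/j$ (Bernstein, 1914). By duality and scaling, there are laws $\eta,\eta'$ on $[-a_0,a_0]$ with equal moments up to order $j$ and

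$$\int|a|\,\mathrm d(\eta-\eta')\ge ca_0/j.$$

Let $\mu,\nu$ be the laws of $I+aU$, where $a$ is independent of $U$ and has law $\eta$ or $\eta'$. By (16),

$$\mathrm{TV}(Q_\mu,Q_\nu)^2\le\sum_{k>j}(ta_0^2)^k\le4^{-j}\le(2n)^{-2}.$$

We have $|\log(I+aU)|=|U|\,|a|+O(a^2)$. Testing each projection against the absolute value function gives, for small $c_1$,

$$D_1(\mu,\nu)\ge\sqrt{\frac2\pi}\int|\log\Sigma|\,\mathrm d(\mu-\nu)\ge\frac{ca_0}j-Ca_0^2\ge\frac c{tj^2}.$$

Thus $R\ge c\,(t\log n)^{-2}$.

**The term $\lambda=\log(nt)/\log K$.** If $d<100t$, then $\lambda\ge c\log n$, and the first bound suffices. Assume that $d\ge100t$, and put $j=\lceil C_0(1+\lambda)\rceil$ for a large constant $C_0$. If $j\ge t$, the second bound suffices. We may therefore assume that $j<t$.

Let $\eta_\pm$ be the law of $z=r\cos\theta$, where $\theta$ has density $(1\pm\cos((j+1)\theta))/\pi$ on $[0,\pi]$. These laws have equal moments up to order $j$. Write $r=2\kappa/(1+\kappa^2)$ with $\kappa\in(0,1)$. The Fourier series of $\log|1+\kappa e^{i\theta}|^2$ gives

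$$\Big|\int\log(1+z)\,\mathrm d(\eta_+-\eta_-)\Big|=\frac{2\kappa^{j+1}}{j+1}.$$

With $h=\lfloor d/2\rfloor$, let $\mu_\pm$ be the law of

$$O\,\mathrm{diag}(1+z_1,\dots,1+z_h,1,\dots,1)\,O^T,$$

where $O$ is Haar distributed on $O(d)$, the $z_i$ have law $\eta_\pm$, and all these variables are independent. By (8), $D_p(\mu_+,\mu_-)\ge ce^{-Cj}$.

The frame, viewed as a $d\times t$ matrix, is invariant in law under left multiplication by $O(d)$. Its conditional law given its $t\times t$ Gram matrix is therefore the same under both hypotheses. That Gram matrix has the law of

$$\sum_{i\le h}(1+z_i)\zeta_i\zeta_i^T+\sum_{i>h}\zeta_i\zeta_i^T,$$

where $\zeta_1,\dots,\zeta_d$ are independent standard Gaussian vectors in $\mathbb R^t$.

Change the laws of the $z_i$ one at a time. Adding an independent matrix cannot increase total variation. Hence $\mathrm{TV}(Q_{\mu_+},Q_{\mu_-})\le h\delta$, where $\delta$ is the total variation distance between the two laws of $(1+z_1)\zeta_1\zeta_1^T+\sum_{i>h}\zeta_i\zeta_i^T$.

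This last matrix is the Gram matrix of a frame in dimension $d'=d-h+1\ge d/2$ with covariance $I+z_1ww^T$, where $w$ is uniform on the sphere. Write $(x)_k$ for the rising factorial. For independent copies $w,w'$, we have $\mathbb E(w^Tw')^{2k}=(1/2)_k/(d'/2)_k$. Expanding $(1-zz'(w^Tw')^2)^{-t/2}$ in (16) gives

$$\delta^2\le\sum_{k>j}r^{2k}\,\frac{(t/2)_k\,(1/2)_k}{k!\,(d'/2)_k}\le C\Big(\frac{6t}d\Big)^j\le CK^{-j/2}.$$

For the middle inequality, use $(1/2)_k\le k!$. The first $j$ factors of $(t/2)_k/(d'/2)_k$ are at most $3t/d'$, and the others are at most $1$.

Since $nd\le ntK=K^{\lambda+1}$, we obtain

$$n\,\mathrm{TV}(Q_{\mu_+},Q_{\mu_-})\le CK^{\lambda+1-j/4}\le\tfrac12$$

for large $C_0$. By (15), $R\ge ce^{-Cj}\ge ce^{-C\lambda}$. Taking the largest of the four lower bounds completes the proof. ∎

### A.7. Proofs of the corollaries

*Corollary 3.1.* For small $\varepsilon$, Theorem 2.3 provides constants $c_2,C_2$ such that $\Lambda\ge C_2L$ implies $R\le\varepsilon$, and $R\le\varepsilon$ implies $\Lambda\ge c_2L$. Part 2 follows by applying the latter inequality to each term of $\Lambda$.

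In part 1, both $n$ and $t$ are at least $\varepsilon^{-C}$, which controls the first three terms. Choose $c$ small and then $C$ large, so that $T^{c/L}\ge e$. Then $K\le e+T^{c/L}\le T^{2c/L}$, and the fourth term is at least $L/(2c)\ge C_2L$.

In part 3, the first three terms are at least $CL$. Since $K\le4d$, the fourth is at least $C_2L$ when $C$ is large. ∎

*Corollary 3.2.* If $\Lambda\to\infty$, then $n\to\infty$. Since $\log T\le b\log d$, the fourth term forces $\log K=o(\log d)$, that is, $t\ge d^{1-o(1)}$. Conversely, these two conditions make all four terms of $\Lambda$ diverge. ∎
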